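\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{A self-tuning game for network cloud storage:\\ polynomial time convergence under weak aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagnani and Franci proved that a noisy best response algorithm solves a peer-to-peer storage problem and converges to a Gibbs law. The convergence can take exponential time. We remove this obstruction by letting each resource cap the utility it offers and tune the cap by observing its own load. We assume a weak aggregation term, bounded rates, a common clock, and common knowledge of a few size parameters. On every network that admits an allocation, a tuning run, in which users may also withdraw data, ends within total variation distance $\eps$ of the original Gibbs law. Its length is polynomial in the numbers of units and data atoms, the ratio of utility range to noise, and $1/\eps$. If Hall's condition is strict, then with probability at least $1-\eps$ the learned caps give the same guarantee to the original algorithm, without withdrawals and from every initial state. No bound on the degrees and no fixed fraction of spare capacity are required.
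\end{abstract}

\noindent\textbf{AMS subject classification.} 91A22, 91A43, 60J27, 68W15

\section{Introduction}

Game theory is now a standard tool for designing decentralized algorithms on networks. The designer chooses utilities so that good configurations maximize a potential, and lets the units revise their choices by noisy best response \cite{Blume}. The law of the configuration then tends to a Gibbs distribution, which favors the maxima of the potential when the noise is small. The value of such a scheme depends on how long this takes.

Fagnani and Franci \cite{FF17}, building on \cite{FFG}, applied this method to peer-to-peer cloud storage. Each unit must back up some data atoms at its neighbors, whose capacities are hard constraints. Utilities reward reliability, low congestion and aggregation. Their main result has two parts. Under Hall's condition, the allocation is completed with probability one. Under the strict Hall condition, its law converges to an explicit Gibbs distribution $\mu$. A wider class of potentials is treated, again asymptotically, in \cite{FF18}. Bounding the convergence time is the first open problem of \cite{FF17}. For the algorithm as it stands there is no general polynomial bound: free space may reach part of the network only after a time exponential in the number of units or in the inverse noise $\gamma$ (Examples \ref{ex:chain} and \ref{ex:cold}).

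In this paper we obtain both conclusions in polynomial time by adding one tunable number to each resource, a \emph{cap} on the utility it offers. A resource that is rarely vacant lowers its cap, and this draws free space towards it. Let $n$ be the number of units, $m$ the number of atoms, $\alpha_x$ the number of atoms of unit $x$, $k_a$ the aggregation coefficient, and $R$ the range of the remaining part of the utilities. Assume that the rates are bounded as in (A1) below and that $\gamma k_a\max_x\alpha_x\le 1/4$. With all times polynomial in $n,m,\gamma R,1/\eps$, we prove the following.
\begin{enumerate}
\item[(i)] Under Hall's condition alone, a decentralized tuning run ends in a state whose law is within $\eps$ of $\mu$. During this run the units share a clock and the size parameters, and may withdraw atoms. This covers networks on which the original algorithm is not even ergodic.
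\item[(ii)] Under the strict condition, the caps can then be frozen and withdrawals forbidden. With probability at least $1-\eps$ over the tuning run, the algorithm of \cite{FF17} with these caps completes the allocation and comes within $\eps$ of $\mu$, from every initial state.
\end{enumerate}
In both statements $\mu$ is the Gibbs law of the game \emph{without} caps. For $k_a=0$ every noise level is allowed, which gives a quantitative form of the convergence to a maximum of the potential. In (ii), the constant $1/4$ cannot be replaced by any constant larger than $2$. Our polynomials have high degree, and we make no claim about practical running times.

The closest methods come from approximate counting. Jerrum, Sinclair and Vigoda \cite{JSV} made a chain on matchings fast by learning weights for its holes along an annealing schedule, and Chen, Guo, Vigoda and Yang \cite{CGVY} showed that linearly many weights suffice. Chen and Liu \cite{CL} select external fields by stochastic gradient descent. Their Corollary C.21, on tables with log-concave weights, covers the partition function of $\mu$, so tractability by a centralized algorithm is not new. These algorithms use global quantities, and their chains leave the set of allocations. Local tuning of a Gibbs sampler by a dual gradient rule is due, in wireless scheduling, to Jiang and Walrand \cite{JW}. Our tuning rule follows these ideas. What we show is that a local rule keeps the storage dynamics rapidly mixing on every network while hardly changing its equilibrium, and that in case (ii) no stored atom ever has to be removed afterwards.

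The proof uses the two-copy encoding of Jerrum and Sinclair \cite{JS}, in the winding form of McQuillan \cite{McQ}, and couples two laws by switching only an open path, as in \cite{CVY}. Capacity constraints are in general not windable \cite{HLZ}, so we treat the loads separately, using Lorentzian polynomials \cite{BH} and a Bochner identity of the kind found in \cite{BCDP,CGVY}. To rotate atoms around a cycle of full resources we fetch a vacancy and later return it, as in sliding puzzles \cite{Wilson}. We control the cost of this detour with a third copy of the system.

The rest of this section defines the model. Section \ref{sec:algorithm} recalls the game, gives examples of slow convergence and describes the tuning rule. Section \ref{sec:analysis} contains the analysis: statements (i) and (ii) are Theorems \ref{thm:one} and \ref{thm:two}, and Corollary \ref{cor:opt} concerns the maxima of the potential. Section \ref{sec:conclusions} lists some open questions.

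\subsection{The model}

A set $\mc X$ of $n\ge2$ units is connected by a directed graph with edge set $\mc E$. Unit $x$ has $\alpha_x$ atoms to store, unit $y$ can host $\beta_y$ atoms, and $x$ may use $y$ if $(x,y)\in\mc E$. We call $x$ a \emph{user} if $\alpha_x\ge1$ and $y$ a \emph{resource} if $\beta_y\ge1$. Users and resources are treated as the two sides of a bipartite graph, so a unit with both roles gives two vertices. All other edges are discarded. We write $N_x$ for the set of resources adjacent to $x$, and put $N(A)=\bigcup_{x\in A}N_x$ and $m=\sum_x\alpha_x\ge1$.

A \emph{table} is any $X\in\N^{\mc E}$. Its \emph{row sums} are $X_x=\sum_yX_{xy}$ and its \emph{loads} are $X^y=\sum_xX_{xy}$. A table $W$ is a \emph{partial allocation} if $W_x\le\alpha_x$ and $W^y\le\beta_y$ for all $x,y$. It is an \emph{allocation} if moreover $W_x=\alpha_x$ for all $x$. By Hall's theorem (see \cite{FFG}), an allocation exists if and only if
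\begin{equation}\label{hall}
\sum_{x\in A}\alpha_x\le\sum_{y\in N(A)}\beta_y\qquad\text{for every nonempty set $A$ of users.}
\end{equation}
We call \eqref{hall} \emph{strict} if all these inequalities are strict. In that case any one capacity can be reduced by one, so each resource has free space in some allocation.

Unit vectors are denoted by $e_y$, $e_{xy}$, and so on. Distances between laws are in total variation.

\section{The game theoretic set-up and the algorithm}\label{sec:algorithm}

The utility of $x$ for resource $y$ and the potential are
\[
f_{xy}(W)=u_y(W^y)+k_aW_{xy},\qquad
\Psi(W)=\sum_y\sum_{k=1}^{W^y}u_y(k)+k_a\sum_{x,y}\binom{W_{xy}+1}{2}.
\]
Here $k_a\ge0$ and each $u_y$ is a nonincreasing function on $\{1,\dots,\beta_y\}$. The choice in \cite{FF17} is $u_y(k)=\lambda_y-k_ck/\beta_y$. For $\gamma>0$, the Gibbs law on allocations is
\[
\mu(W)\propto e^{\gamma\Psi(W)}\Big/\prod_{x,y}W_{xy}!\,.
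\]

The algorithm of \cite{FF17}, which we call the \emph{basic algorithm}, is as follows. Units switch on and off independently, at rates $\nu_x^{on}$ and $\nu_x^{off}$. A user $x$ that is on activates at rate $\nu_x^{act}$. With probability $P_x^{all}$ it takes a new atom. Otherwise it chooses one of its stored atoms uniformly, and lifts it if the host is on. Let $U$ be the table of the atoms now in place. The atom in hand goes to a resource $y\in N_x$ that is on and has $U^y<\beta_y$, chosen with probability proportional to $\exp(\gamma f_{xy}(U+e_{xy}))$. An attempt that cannot be carried out has no effect.

We make two assumptions throughout, for a fixed $\eta\in(0,1/2]$.
\begin{enumerate}
\item[(A1)] \textbf{Bounded rates.} The rates $\nu_x^{on},\nu_x^{off},\nu_x^{act}$ lie in $[\eta,1/\eta]$, except that some units may be permanently on. The probability $P_x^{all}$ depends only on $W_x$. It is $1$ if $W_x=0$, it is $0$ if $W_x=\alpha_x$, and it lies in $[\eta,1-\eta]$ otherwise.
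\item[(A2)] \textbf{Weak aggregation.} $c:=\gamma k_a\le 1/(4\alpha_x)$ for every user $x$.
\end{enumerate}
The letter $C$ denotes constants that depend only on $\eta$. After a common shift of the utilities we may assume $0\le u_y(k)\le R$. We may also assume $\beta_y\le m+1$: reducing a larger capacity to $m+1$, with the same values $u_y(k)$, affects neither the algorithm, nor $\mu$, nor either form of \eqref{hall}.

\subsection{Examples}

In both examples all units are permanently on, $\nu_x^{act}=1$, $k_a=0$, and all demands and capacities equal $1$. Condition \eqref{hall} is strict.

\begin{example}\label{ex:chain}
Take resources $b_0,a_1,b_1,\dots,a_k,b_k$ of equal utility. For $1\le i\le k$ take users $x_i,x_i'$ with $N_{x_i}=\{b_{i-1},a_i,b_i\}$ and $N_{x_i'}=\{a_i,b_i\}$. Then $\mu$ is uniform for every $\gamma$. There are $2^k$ allocations that leave $b_0$ empty and only one that leaves $b_k$ empty. The event that $x_k'$ uses $a_k$ has probability $1/2$ by symmetry, and it can be left only when $b_k$ is empty. Started from $\mu$ conditioned on this event, the basic algorithm leaves it by time $t$ with probability at most $2t\,2^{-k}$. So its distance from $\mu$ is at least $1/4$ up to time $2^{k-3}$.
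\end{example}

\begin{example}\label{ex:cold}
Take resources $y_1,y_2,y_3$ with utilities $0,2,1$, and two users with neighborhoods $\{y_1,y_2\}$ and $\{y_2,y_3\}$. The potential is maximal when they use $y_2$ and $y_3$. If they use $y_1$ and $y_2$, the only possible move has rate less than $e^{-\gamma}$.
\end{example}

In each case the delay is caused by a resource that is almost never vacant.

\subsection{The algorithm}\label{sec:tuning}

Only the products $\gamma u_y$ and $\gamma k_a$ matter. From now on we therefore rescale the utilities so that $\gamma=1$, and we restore $\gamma$ only in the main results.

A vector $\theta$ of \emph{caps} replaces $u_y(k)$ by $\min\{u_y(k),\theta_y\}$. From its own load, resource $y$ can compute the number of its free slots that are affected by the cap,
\[
Q_y(\theta,W)=|\{k:\ W^y<k\le\beta_y,\ u_y(k)>\theta_y\}|.
\]

While the caps are tuned, each user $x$ also has a private \emph{home} resource. It is always on, has capacity $\alpha_x+1$ and constant utility $u\equiv s$, and carries no cap. Atoms that are not backed up are regarded as stored at home. Thus partial allocations of the original network are the same as allocations of this \emph{extended network}, and a move to the home resource is a withdrawal.

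The \emph{self-tuning algorithm} has parameters $s_*,\delta,\sigma,a,T_0,K,I$. They are fixed in Section \ref{sec:caps} as functions of $n,m,R,\eta$ and the accuracy $\eps$ only. The algorithm starts from any state, with caps $\theta_y^{(0)}=u_y(1)$. It runs in rounds $i=0,\dots,I$, each of length $KT_0$.
\begin{enumerate}
\item In round $i$ the users follow the basic algorithm on the extended network, with caps $\theta^{(i)}$ and home utility $s_i=s_*(1-2i/I)$.
\item Each resource $y$ records $Q_y(\theta^{(i)},W)$ at times $T_0,2T_0,\dots,KT_0$ of the round. Let $\bar Q_y$ be the average of these values.
\item If $i<I$, the resource sets
\begin{equation}\label{update}
\theta_y^{(i+1)}=\theta_y^{(i)}+a\,\big(\bar Q_y-\delta-\sigma\theta_y^{(i)}\big).
\end{equation}
\end{enumerate}
The capacities are respected at all times, and the update \eqref{update} requires no communication.

\section{Analysis of the algorithm}\label{sec:analysis}

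The analysis has two steps. We first bound the convergence time of the basic algorithm in terms of how often the resources are available. We then show that the rule \eqref{update} keeps all resources available often enough, at a negligible cost in distance from $\mu$.

In Sections \ref{sec:two} and \ref{sec:fixed} the network satisfies \eqref{hall}, and the $u_y$ are arbitrary nonincreasing functions. The results thus apply also to capped utilities and to the extended network. Put $r_y(k)=e^{u_y(k)}$ for $1\le k\le\beta_y$ and $r_y(k)=0$ for $k>\beta_y$. For a table $X$ and a load vector $L$, put
\[
w(X)=\prod_{x,y}\frac{e^{cX_{xy}^2/2}}{X_{xy}!},\qquad h(L)=\prod_y\prod_{k=1}^{L_y}r_y(k).
\]
An allocation $W$ with loads $L$ then has $\mu(W)\propto w(W)h(L)$. We define the \emph{availability} of the network as
\[
p=\min_y\ \E_\mu\big[r_y(W^y+1)/r_y(1)\big].
\]

\subsection{Exchanges between two tables}\label{sec:two}

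Call a pair of tables $(X,Y)$ \emph{admissible} if $X_x+Y_x\le2\alpha_x$ and $\max\{X_x,Y_x\}\le\alpha_x+1$ for every user $x$. Put $S=X+Y$, and join $x$ to $y$ by a \emph{bundle} of $S_{xy}$ labeled edges. There are at most $2m$ edges. An orientation \emph{represents} $(X,Y)$ if exactly $X_{xy}$ edges of each bundle point from $x$ to $y$. Let $\varphi_x=\exp(-c\sum_yX_{xy}Y_{xy})$ at a user and $\varphi_y=1$ at a resource. Each $\varphi_z$ is a function of the orientation of the edges at $z$, and
\begin{equation}\label{orient}
w(X)w(Y)=w(S)\sum_{\text{orientations representing }(X,Y)}\ \prod_z\varphi_z .
\end{equation}
A \emph{pairing} at $z$ is a largest possible set of disjoint unordered pairs, each made of one incoming and one outgoing edge at $z$.

\begin{lemma}\label{lem:pairing}
There are numbers $\rho_z(M)\ge0$, depending only on $M$ and on the unoriented bundles at $z$, such that
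\[
\sum_{M\text{ pairing at }z}\rho_z(M)=\varphi_z
\]
for every orientation of the edges at $z$. If $z$ is a user, we only consider orientations with in- and out-degree at most $\alpha_z+1$.
\end{lemma}

\begin{proof}
Let $\Delta=\deg z-|M|$, the larger of the two degrees. At a resource, take the reciprocal of the number $\Delta!/(\Delta-|M|)!$ of pairings.

Let $z$ be a user, and first consider one bundle, of size $s$. Define functions $t_j$ of $c$ by $t_{-1}=0$, $t_j(0)=\1_{j=0}$ and $t_j'=-t_{j-1}-j(s-j)t_j$. For $k+l=s$, the falling factorials satisfy $kl\,(k)_j(l)_j=(k)_{j+1}(l)_{j+1}+j(s-j)(k)_j(l)_j$. Hence
\[
e^{-ckl}=\sum_{j\le s/2}t_j\,(k)_j(l)_j,
\]
since both sides solve the same initial value problem. Put $t=\sum_jt_j\zeta^j$, $q=\sum_jq_j\zeta^j=e^{c\zeta}t$ and $\vartheta=\zeta\partial_\zeta$. From $t'=-\zeta t-\vartheta(s-\vartheta)t$ we get $q'=(\vartheta-c\zeta)^2q-s(\vartheta-c\zeta)q$, that is,
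\[
q_j'=-j(s-j)q_j+c(s-2j+1)q_{j-1}+c^2q_{j-2},\qquad q_j(0)=\1_{j=0}.
\]
By induction, $q_j\ge0$ for $j\le s/2$ and $c\ge0$.

A bundle with $k$ outgoing and $l$ incoming edges contains $(k)_j(l)_j/j!$ sets of $j$ disjoint in--out pairs. Also $j!\,t_j=\sum_i\binom ji\,i!\,q_i\,(-c)^{j-i}$. Multiplying over the bundles gives
\[
\varphi_z=\sum_{M_1\subseteq M_2}q(M_1)(-c)^{|M_2\setminus M_1|}.
\]
Here $M_2$ ranges over the sets of disjoint in--out pairs in which each pair lies within a bundle. The factor $q(M_1)\ge0$ is the product over the bundles of $i!\,q_i$, where $i$ counts the pairs of $M_1$ in the bundle. Each $M_2$ extends to exactly $(\Delta-|M_2|)!/(\Delta-|M|)!$ pairings $M$. The required identity therefore holds with
\[
\rho_z(M)=(\Delta-|M|)!\sum_{M_1\subseteq M_2\subseteq M^\circ}\frac{q(M_1)(-c)^{|M_2\setminus M_1|}}{(\Delta-|M_2|)!},
\]
where $M^\circ$ consists of the pairs of $M$ that lie within a bundle.

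It remains to check the sign. For fixed $M_1$, the sum over $M_2$ is a nonnegative multiple of $\sum_i\binom ki(l)_i(-c)^i$, where now $k=|M^\circ\setminus M_1|$ and $l=\Delta-|M_1|$. The number $\binom ki(l)_i$ counts the $i$-edge matchings of $K_{k,l}$, and $k\le l\le\alpha_z+1$. By the Heilmann--Lieb theorem \cite{HL}, the matching generating polynomial of a graph with degrees at most $\alpha_z+1$ has no zero of modulus less than $1/(4\alpha_z)$. It equals $1$ at the origin, so by (A2) it is nonnegative at $-c$.
\end{proof}

A \emph{diagram} of an admissible pair $(X,Y)$ is an orientation representing it, together with a pairing $M_z$ at every vertex. Its weight is $w(S)\prod_z\rho_z(M_z)$. By \eqref{orient} and Lemma \ref{lem:pairing}, the diagrams of $(X,Y)$ have total weight $w(X)w(Y)$. Random diagrams are always drawn in proportion to their weight.

Following the pairs splits the edges of a diagram into directed \emph{trails}, closed or open. Reversing a whole trail gives another diagram of the same weight. A \emph{segment} $P$ is a run of distinct consecutive edges of a trail. We identify $P$ with the signed table that adds $e_{xy}$ for each step $y\to x$ and subtracts $e_{xy}$ for each step $x\to y$. Reversing $P$ turns $(X,Y)$ into $(X+P,Y-P)$.

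Define the \emph{margin} $b(X)$ by $b_y=X^y$ at resources and $b_x=-X_x$ at users. At every vertex, in-degree minus out-degree is the corresponding coordinate of $b(X)-b(Y)$. If $P$ goes from $z$ to $d$, then $b(X+P)=b(X)+e_z-e_d$. Let $Z(b)$ be the sum of $w(X)$ over all tables with margin $b$, regardless of capacities. Put $\kappa=12m^2$.

\begin{lemma}\label{lem:switch}
\emph{(a)} Fix tables $V,V'$ and a vertex $z$. Consider all diagrams of admissible pairs $(X,Y)$ with a marked, possibly empty, segment $P$ starting at $z$ such that $(X+P,Y-P)=(V,V')$. Their total weight is at most $\kappa\,w(V)w(V')$.

\emph{(b)} If tables with margins $b,b'$ form admissible pairs and $b_d>b'_d$, then
\begin{equation}\label{exchange}
Z(b)Z(b')\le\kappa\sum_{z:\,b_z<b'_z}Z(b+e_z-e_d)\,Z(b'-e_z+e_d).
\end{equation}
\end{lemma}

\begin{proof}
(a) The empty segment contributes at most $w(V)w(V')$. For the others, fix the orientation $o$ obtained after the reversal, and fix the first and last edges of $P$, in at most $4m^2$ ways. The pairings then determine $P$ and the original orientation.

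At each vertex, modify $o$ locally as follows. Turn back the first edge if $P$ starts there, and the last edge if $P$ ends there. The result differs from the original local orientation by the reversal of whole pairs. It therefore has the original degrees, and the original pairing is a pairing for it. By Lemma \ref{lem:pairing}, summing over the pairings gives at most the value of $\varphi$ at this modified orientation. Turning one edge changes $\log\varphi_x$ by at most $2\alpha_xc\le1/2$, and there are two such changes in all. Summing over $o$ with \eqref{orient}, we obtain the bound $(1+4em^2)w(V)w(V')$.

(b) In every diagram with these margins some open trail ends at $d$. It starts at a vertex $z$ with $b_z<b'_z$. Mark this trail and apply (a).
\end{proof}

\subsection{Convergence for fixed utilities}\label{sec:fixed}

Assume $p>0$. To cover the period in which atoms are still being added, fix any row sums $\alpha'\le\alpha$. A \emph{state} is now a partial allocation with row sums $\alpha'$. Let $\mu'\propto wh$ be the Gibbs law on these states. The availability $p$ always refers to the full demand $\alpha$.

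We abbreviate $Z(-\alpha',L)$ to $Z(L)$ and $Z(-\alpha,L)$ to $Z_\alpha(L)$. Under $\mu'$ the loads have law $\pi(L)\propto Z(L)h(L)$. Call $L$ \emph{feasible} if $\pi(L)>0$. For a feasible $L$ and a resource $y$, a \emph{donor} is a resource $v$ that attains
\[
A=\max_v\ Z(L+e_v-e_y)\,r_v(L_v+1).
\]
It will supply the vacancy that is brought to $y$. Given a donor $v$, put
\[
G(V)=\frac{w(V)\,Z(L+e_d-e_y)}{Z(L)\,Z(L+e_v-e_y)}
\]
if the state $V$ has loads $L+e_v-e_d$ for some resource $d$, and $G(V)=0$ otherwise.

\begin{lemma}\label{lem:donor}
A donor satisfies $L_v<\beta_v$ and $Z(L+e_v-e_y)>0$. Moreover, $\pi(L)G(V)\le2n\kappa^2\mu'(V)/p$ for every state $V$.
\end{lemma}

\begin{proof}
Put $\mc Z=\sum_JZ_\alpha(J)h(J)$ and $\mc Z_d=\sum_JZ_\alpha(J)h(J+e_d)$, so that $\mc Z_d\ge p\,r_d(1)\mc Z$. Let $\tilde L=L+e_d-e_y$. We bound $Z(\tilde L)\mc Z_d$ by splitting the sum over $J$.

If $J_d\ge\tilde L_d$, then $J_d\ge L_d$ and $h(J+e_d)\le h(J)r_d(L_d+1)$. These terms contribute at most $A\mc Z$. To the other terms apply \eqref{exchange}. No user occurs in the sum there, because $-\alpha'_x\ge-\alpha_x$. With $J'=J+e_d-e_z$, they contribute at most
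\[
\kappa\sum_{z\ne d}Z(L+e_z-e_y)\sum_{J':\,J'_z\ge\tilde L_z}Z_\alpha(J')\,h(J'+e_z).
\]
For $z\ne y$ we have $\tilde L_z=L_z$, so the inner sum is at most $r_z(L_z+1)\mc Z$. For $z=y$ it is at most $\mc Z_y$. Thus
\[
Z(L+e_d-e_y)\mc Z_d\le n\kappa A\mc Z+\1_{d\ne y}\,\kappa Z(L)\mc Z_y .
\]
The case $d=y$ bounds $Z(L)\mc Z_y$. Substituting it, we get for every $d$
\begin{equation}\label{key}
p\,r_d(1)\,Z(L+e_d-e_y)\le2n\kappa^2A .
\end{equation}
Taking $d=y$ shows that $A>0$, which is the first claim. The second follows from \eqref{key} and from $h(L)r_v(L_v+1)=h(L+e_v)\le h(L+e_v-e_d)\,r_d(1)$.
\end{proof}

Two states are \emph{adjacent} if they differ by the relocation of one atom. A \emph{route} is a sequence of states in which consecutive states are adjacent or equal.

\begin{lemma}\label{lem:routes}
Let $v$ be a donor for $(L,y)$, and let $X,Y$ be independent with law $\mu'(\cdot\,|L)$.

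\emph{(a)} There is a random route of at most $m$ moves from $X$ to a state with law $\mu'(\cdot\,|L+e_v-e_y)$, whose expected number of visits to each $V$ is at most $\kappa G(V)$.

\emph{(b)} Draw a diagram of $(X,Y)$. To each closed trail $\Gamma$ through $y$ one can attach a random route of at most $3m$ moves from $X$ to $X+\Gamma$, so that the expected total number of visits to each $V$ is at most $5n\kappa^3G(V)$.
\end{lemma}

\begin{proof}
Let $L''=L+e_v-e_y$. Draw $X''$ independently from $\mu'(\cdot\,|L'')$. Given the three tables, draw a diagram of $(X,X'')$ independently of that of $(X,Y)$.

(a) If $v=y$, stay at $X$. Otherwise the diagram of $(X,X'')$ has exactly one open trail, which goes from $v$ to $y$. List the tables $X+P$, where $P$ runs over its initial segments that end at a resource $d$. They have row sums $\alpha'$ and loads $L+e_v-e_d\le\beta$, so they form a route. Reversing the whole trail is a weight-preserving bijection between the diagrams with loads $(L,L'')$ and those with loads $(L'',L)$. This gives the law of the endpoint. Since $X''-P$ has loads $L+e_d-e_y$, Lemma \ref{lem:switch}(a) gives the bound on the visits.

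(b) Let $\omega$ be the sequence of vertices of the open trail up to its first vertex $z$ on $\Gamma$. Such a vertex exists because $y$ is on $\Gamma$. If $v$ is on $\Gamma$, then $z=v$ and $\omega$ has no steps. Starting from $X$, perform the steps of $\omega$, go once around $\Gamma$ from $z$, and then undo $\omega$ backwards. No bundle is used by both $\omega$ and $\Gamma$, so all entries stay nonnegative. Whenever this walk is at a resource $d$, the table has row sums $\alpha'$ and loads $L+e_v-e_d$. These tables form a route of at most $3m$ moves from $X$ to $X+\Gamma$.

Let $\mathsf P_{X,X''}(\omega)$ be the probability, given the tables, that the open trail from $v$ begins with $\omega$. Given the tables, the bundles are oriented independently, and given the orientation, the pairings are independent. So this probability depends only on the entries of $X$ and $X''$ at the vertices of $\omega$ other than the last. For every segment $P$ of $\Gamma$, and every $\omega$ that meets $\Gamma$ only in its last vertex, it follows that
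\begin{equation}\label{local}
\mathsf P_{X,X''}(\omega)=\mathsf P_{X+P,X''}(\omega),
\end{equation}
provided that $(X+P,X'')$ is admissible. This is the case when $P=\Gamma$ or $P$ ends at a resource. Both sides are read as $1$ if $\omega$ has no steps.

There are at most $m$ closed trails, so by (a) the first parts of the routes contribute at most $m\kappa G(V)$ visits. The third parts contribute the same amount. Indeed, reversing $\Gamma$ preserves the weight of the diagram of $(X,Y)$ and, by \eqref{local}, the law of $\omega$.

A visit in the middle part has the form $V=X+P+\omega$, where $P$ is a nonempty segment of $\Gamma$ from $z$ to a resource $d$. Note that $P$ determines $\Gamma$ and $V$ determines $d$. Fix $z$ and put $b=b(X)$. By Lemma \ref{lem:switch}(a), the marked diagrams of pairs $(X,Y)$ with a given value of $U=X+P$ have total weight at most $\kappa\,w(U)Z(b-e_z+e_d)$. By \eqref{local}, we may regard $\omega$ as a segment in a random diagram of $(U,X'')$. A second use of Lemma \ref{lem:switch}(a) then gives
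\[
\sum_{U,X'',\,\omega:\ U+\omega=V}w(U)w(X'')\,\mathsf P_{U,X''}(\omega)\le\kappa\,w(V)Z(b+e_z-e_y).
\]
The expected number of middle visits with this $z$ is therefore at most
\[
\kappa^2w(V)\,\frac{Z(b+e_z-e_y)\,Z(b-e_z+e_d)}{Z(L)^2Z(L'')}.
\]
The numerator of the fraction is at most $2\kappa Z(b)Z(b+e_d-e_y)$. This is immediate if $z\in\{y,d\}$. Otherwise apply \eqref{exchange} at the vertex $z$: only $y$ and $d$ occur in the sum, and each gives this product. The margins are admissible also when $z$ is a user, since its row sums are then $\alpha'_z\mp1$. Summing over at most $2n$ vertices $z$, we obtain in total at most $(2m\kappa+4n\kappa^3)G(V)\le5n\kappa^3G(V)$ visits.
\end{proof}

We next treat the loads. For a nonnegative vector $B$ such that some $B+e_y$ is feasible, let $v_B$ maximize $\pi(B+e_v)$. Sums below are restricted to feasible loads.

\begin{lemma}\label{lem:loads}
Every function $\psi$ of the loads satisfies
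\[
\Var_\pi\psi\le2m^2\sum_{B,y}\pi(B+e_y)\big(\psi(B+e_y)-\psi(B+e_{v_B})\big)^2 .
\]
\end{lemma}

\begin{proof}
A homogeneous polynomial $\sum_La_Lt^L$ with $a_L\ge0$ is \emph{denormalized Lorentzian} if its support is M-convex and, for each $J\ge0$, the matrix $(a_{J+e_y+e_v})_{y,v}$ has at most one positive eigenvalue. This class is closed under products \cite[Theorem 2.25 and Corollary 3.8]{BH}.

The polynomial $\sum_LZ(L)t^L$ is a product with one factor per user. The support of the factor of $x$ consists of all vectors on $N_x$ with sum $\alpha'_x$, which is an M-convex set. Each of its matrices is obtained from a positive semidefinite matrix of rank at most one by multiplying the diagonal entries by $e^c(J_y+1)/(J_y+2)\le e^c(1-1/\alpha_x)\le1$. So each factor is denormalized Lorentzian, and so is the product. Multiplying the coefficients by $h$ rescales rows and columns symmetrically and decreases the diagonal, since $r_y$ is nonincreasing. Hence every matrix $H=(\pi(J+e_y+e_v))_{y,v}$ has at most one positive eigenvalue.

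Put $\chi(0)=0$ and $\chi(k)=1+(k-1)/m^2$ for $k\ge1$. Let $\chi!(L)=\prod_y\prod_{k=1}^{L_y}\chi(k)$, which lies in $[1,2]$, and let $\tilde\pi=\pi/\chi!$. Let $\bar\psi(B)$ be the mean of the values $\psi(B+e_y)$ with weights $\pi(B+e_y)$. Define
\[
D_y(L)=\psi(L)-\bar\psi(L-e_y),\qquad \mc L\psi(L)=\sum_{y:\,L_y\ge1}\chi(L_y)D_y(L).
\]
Since $\tilde\pi(L)\chi(L_y)=\pi(L)/\chi!(L-e_y)$, the operator $\mc L$ is self-adjoint in $\ell^2(\tilde\pi)$, and
\[
\langle\psi,\mc L\psi\rangle=\sum_{L,y}\tilde\pi(L)\chi(L_y)D_y(L)^2=\sum_{B,y}\frac{\pi(B+e_y)}{\chi!(B)}\big(\psi(B+e_y)-\bar\psi(B)\big)^2 .
\]
By \eqref{exchange}, a feasible load can be brought closer to any other by a feasible step $e_z-e_d$. Thus the kernel of $\mc L$ consists of the constants. Expanding the square gives
\begin{align*}
\|\mc L\psi\|^2={}&\sum_J\frac1{\chi!(J)}\sum_{y,v}(\pi D_yD_v)(J+e_y+e_v)\\
&+\sum_{L}\ \sum_{y:\,L_y\ge1}\tilde\pi(L)\chi(L_y)\big(\chi(L_y)-\chi(L_y-1)\big)D_y(L)^2 .
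\end{align*}
The second line is at least $m^{-2}\langle\psi,\mc L\psi\rangle$.

To see that the first line is nonnegative, fix $J$ and discard the zero rows and columns of $H$. Write $\psi_{yv}=\psi(J+e_y+e_v)$ and $\ell_y=\bar\psi(J+e_y)$. After subtracting a constant from $\psi$ we have $\1^\top H\ell=0$. As $\1^\top H\1>0$ and $H$ has at most one positive eigenvalue, $\ell^\top H\ell\le0$. Using $\sum_vH_{yv}(\psi_{yv}-\ell_y)=0$, the inner sum equals
\[
\sum_{y,v}H_{yv}(\psi_{yv}-\ell_y)(\psi_{yv}-\ell_v)=\sum_{y,v}H_{yv}(\psi_{yv}-\ell_y-\ell_v)^2-\ell^\top H\ell\ \ge0 .
\]
So all nonzero eigenvalues of $\mc L$ are at least $m^{-2}$. Since $\pi\le2\tilde\pi$, we get $\Var_\pi\psi\le2m^2\langle\psi,\mc L\psi\rangle$. Finally, dropping $\chi!(B)$ and replacing the mean $\bar\psi(B)$ by $\psi(B+e_{v_B})$ can only increase the sum.
\end{proof}

For a function $g$ of the state, let
\[
\mc D(g)=\sum_{\{V,V'\}\text{ adjacent}}\min\{\mu'(V),\mu'(V')\}\,\big(g(V)-g(V')\big)^2 .
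\]

\begin{lemma}\label{lem:poincare}
For every $g$ and every resource $y$,
\[
\Var_{\mu'}g\le\frac{Cn^5m^{12}}p\,\mc D(g),\qquad
\E_{\mu'}g^2\le\frac{Cn^5m^{12}}p\Big(\mc D(g)+\E_{\mu'}\big[g^2\1_{W^y<\beta_y}\big]\Big).
\]
\end{lemma}

\begin{proof}
Say that a weighted family of routes has \emph{congestion} at most $\Theta$ if the weighted number of visits to each $V$ is at most $\Theta\mu'(V)$. Each visit accounts for at most two moves. If the routes have at most $l$ moves, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{flow}
\sum\text{weight}\cdot\big(g(\text{start})-g(\text{end})\big)^2\le2l\Theta\,\mc D(g).
\end{equation}
Choose a donor for each $(L,y)$, and give the routes of Lemma \ref{lem:routes} the weight $\pi(L)$. A state $V$ is visited for at most $n^3$ pairs $(L,y)$, since $v$ and $d$ determine $L$. By Lemma \ref{lem:donor}, the families in (a) and (b) have congestion at most $\Theta_a=2n^4\kappa^3/p$ and $\Theta_b=10n^5\kappa^5/p$, respectively.

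Let $\psi(L)=\E_{\mu'}[g\,|L]$. If $y\ne v_B$, then $v_B$ is a donor for $(L,y)$ with $L=B+e_y$. Indeed, $Z(B+e_v)r_v(L_v+1)\le Z(B+e_v)r_v(B_v+1)$, with equality for $v\ne y$, and the right side is proportional to $\pi(B+e_v)$. Lemma \ref{lem:loads}, Jensen's inequality and \eqref{flow} now give $\Var_\pi\psi\le4m^3\Theta_a\mc D(g)$.

For the variance at fixed $L$, take a random diagram of $(X,Y)$ as in Lemma \ref{lem:routes}(b). It has at most $m$ trails, all closed, and reversing all of them turns $X$ into $Y$. Order them by a rule that ignores orientations. Reversing the first $i-1$ trails preserves the law of the diagram, so
\[
2\Var_{\mu'}(g\,|L)=\E\big(g(X)-g(Y)\big)^2\le m\sum_y\E\sum_{\Gamma\text{ through }y}\big(g(X)-g(X+\Gamma)\big)^2 .
\]
By \eqref{flow}, $\sum_L\pi(L)\Var_{\mu'}(g\,|L)\le3m^2\Theta_b\mc D(g)$. Adding the two bounds proves the first inequality.

For the second, use the routes in (a) for the given $y$. They start with law $\mu'$ and end at states with $W^y<\beta_y$. The law of the endpoint is at most $\Theta_a\mu'$. Hence $\E_{\mu'}g^2\le4m\Theta_a\mc D(g)+2\Theta_a\E_{\mu'}[g^2\1_{W^y<\beta_y}]$.
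\end{proof}

\begin{proposition}\label{prop:time}
Assume (A1), (A2), \eqref{hall} and $p>0$. Suppose that all values $u_y(k)$ lie in an interval of length $R'$. For $0<\iota\le1$ put
\[
T(\iota)=C\,n^6m^{14}p^{-1}\big(n+m(R'+1+\log n)+\log(1/\iota)\big).
\]
From any initial state, the basic algorithm completes the allocation in expected time at most $T(1)$, and the law of $W(t)$ is within $\iota$ of $\mu$ for all $t\ge T(\iota)$.
\end{proposition}

\begin{proof}
Let $\xi$ be the vector of on/off states and $\varrho$ its invariant product law. Fix $\alpha'$ and suppress the moves that add an atom. For a user $x$ and a partial allocation $U$ with row sums $\alpha'-e_x$, put $a_y=(U_{xy}+1)\mu'(U+e_{xy})$. On the resources with room, $a_y$ is proportional to $\exp f_{xy}(U+e_{xy})$. When $x,y,y'$ are on, the rate from $U+e_{xy}$ to $U+e_{xy'}$ is thus
\[
\nu_x^{act}(1-P_x^{all})\,\frac{U_{xy}+1}{\alpha'_x}\cdot\frac{a_{y'}}{\sum_{v\text{ on}}a_v}.
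\]
So $(\xi,W)$ is reversible for $\varrho\otimes\mu'$. Given a function $F(\xi,W)$, let $g(W)$ be its average over $\xi$. The on/off process has spectral gap at least $\eta$. Therefore the Dirichlet form satisfies
\[
\mathfrak E(F)\ge\eta\|F-g\|^2+\frac{\eta^2}m\sum_\xi\varrho(\xi)\sum_{x\text{ on}}\sum_U\sum_{y\text{ on}}a_y\big(F(\xi,U+e_{xy})-\bar F(\xi,U)\big)^2,
\]
where $\bar F(\xi,U)$ is the mean of the values in the last sum, with weights $a_y$.

For adjacent $V=U+e_{xy}$ and $V'=U+e_{xy'}$, write $g(V)-g(V')$ as a sum of four differences, passing through $F(\xi,V)$, $\bar F(\xi,U)$ and $F(\xi,V')$. Square, and average over those $\xi$ in which $x,y,y'$ are on. This event has probability at least $(\eta^2/2)^3$. A state has at most $mn$ neighbors, and at most $n$ for a given $U$. It follows that $\mc D(g)\le Cmn\,\mathfrak E(F)$. With $\tau=Cn^6m^{13}/p$, Lemma \ref{lem:poincare} gives
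\begin{equation}\label{gaps}
\Var F\le\tau\,\mathfrak E(F),\qquad
\|F\|^2\le\tau\Big(\mathfrak E(F)+\eta^2\E\big[F^2\1_{x,y\text{ on},\ W^y<\beta_y}\big]\Big)
\end{equation}
for every user $x$ and resource $y$.

Put $\Lambda'=n+m(R'+1+\log n)$. There are at most $n^m$ placements of labeled atoms, and their potentials differ by at most $m(R'+1)$. So each pair $(\xi,W)$ has stationary probability at least $e^{-C\Lambda'}$.

If $\alpha'\ne\alpha$, choose $x$ with $\alpha'_x<\alpha_x$ and $y\in N_x$. On the event in \eqref{gaps}, an atom is added at rate at least $\eta^2$. The process killed when an atom is added therefore has a self-adjoint semigroup of norm at most $e^{-t/\tau}$. From any state, it survives up to time $t$ with probability at most $e^{C\Lambda'-t/\tau}$. There are at most $m$ such phases. Once $\alpha'=\alpha$, the first inequality in \eqref{gaps} bounds the distance to equilibrium after a further time $t$ by $e^{C\Lambda'-t/\tau}$. Integrating the tails gives the first claim, and a union bound over the phases gives the second.
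\end{proof}

\subsection{Convergence of the self-tuning algorithm}\label{sec:caps}

The availability can be exponentially small, as in the examples. We now show that the caps prevent this. We return to utilities in $[0,R]$, assume \eqref{hall}, and fix $\eps\in(0,1)$. Put
\begin{gather*}
\Lambda=n+m(R+1+\log(n+1)),\qquad\delta=\frac\eps{5n},\qquad s_*=3m\Lambda+\log\frac{8m}\delta,\\
D=\Lambda+ms_*+1,\qquad\sigma=\frac\delta{2D},\qquad\zeta=\frac\delta m,\qquad a=\frac{\sigma\zeta^2}{18nm^2},\qquad\eps_1=\frac{\sigma\zeta}{4n},\\
I=\left\lceil\frac{16ms_*}{a^2\sigma^3\zeta^2}\right\rceil,\qquad K=\left\lceil\frac{8m^2}{\eps_1^2}\log\frac{2nI}\delta\right\rceil .
\end{gather*}
Let $T_0$ be the time $T(\eps_1/(4m))$ of Proposition \ref{prop:time} for $2n$ units, $p=\delta/(8m)$ and $R'=3D$. All these numbers and their reciprocals are bounded by polynomials in $n,m,R,1/\eps$.

Let $\mu_s$ be the Gibbs law of the extended network with home utility $s$ and no caps. Let $\mu_{s,\theta}$ be the same law with caps $\theta$. Write $H$ for the number of atoms at home, so that $\mu_s(\cdot\,|H=0)=\mu$. There are at most $(n+1)^m$ placements of labeled atoms. Under $\mu_s$, up to a common factor, each has weight between $e^{sH}$ and $e^{sH+m(R+1)}$. Hence, for $|s|\le s_*$,
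\begin{equation}\label{ends}
\mu_{-s_*}(H>0)\le\delta,\qquad\mu_{s_*}(H<m)\le\delta,\qquad\mu_s(H=m)\ge e^{-\Lambda-ms_*}.
\end{equation}
The first bound uses the existence of an allocation.

Lowering the utility of the occupied slots is equivalent to rewarding the free ones. Thus
\[
\mu_{s,\theta}=\frac{e^{B_\theta}\mu_s}{\E_{\mu_s}e^{B_\theta}},\qquad B_\theta(W)=\sum_y\ \sum_{W^y<k\le\beta_y}\big(u_y(k)-\theta_y\big)_+ ,
\]
where $y$ ranges over the original resources. Define the \emph{ideal caps} $\theta^s$ as the unique minimizer of the $\sigma$-strongly convex function
\[
\Phi_s(\theta)=\log\E_{\mu_s}e^{B_\theta}+\delta\sum_y\theta_y+\frac\sigma2\|\theta\|^2 ,
\]
where the norm is Euclidean. Let $Q_y^+$ be defined like $Q_y$, with $u_y(k)\ge\theta_y$ in place of $u_y(k)>\theta_y$. If $Q_y^+\ge1$, then $y$ has room, and the capped utilities of its first slot and of its next free slot both equal $\theta_y$. So the probability of this event bounds from below the term of $y$ in the availability. The term of a home resource equals $1$.

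\begin{lemma}\label{lem:ideal}
Let $|s|\le s_*$ and $\theta=\theta^s$. Then, for every $y$,
\begin{enumerate}
\item[(a)] $\E_{\mu_s}e^{B_\theta}\le(1-2n\delta)^{-1}\le2$, and hence $\mu_{s,\theta}\ge(1-2n\delta)\mu_s$;
\item[(b)] $|\theta_y|\le D$ and $\mu_{s,\theta}(Q_y^+\ge1)\ge\delta/(4m)$;
\item[(c)] if $s=s_*$, then $\theta_y=u_y(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two one-sided derivatives of $\Phi_s$ in the coordinate $y$ give
\begin{equation}\label{kkt}
\E_{\mu_{s,\theta}}Q_y\le\delta+\sigma\theta_y\le\E_{\mu_{s,\theta}}Q_y^+ .
\end{equation}
If $\theta_y>u_y(1)$, the last term is zero and the middle one is positive. Thus $\theta_y\le u_y(1)\le D$, and so $\E_{\mu_{s,\theta}}Q_y\le2\delta$. Since $B_\theta=0$ when all $Q_y$ vanish,
\[
1-2n\delta\le\mu_{s,\theta}(B_\theta=0)\le1/\E_{\mu_s}e^{B_\theta}.
\]
Together with $B_\theta\ge0$, this proves (a).

When $y$ has room we have $B_\theta\ge-\theta_y$. So (a) implies
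\begin{equation}\label{lower}
e^{-\theta_y}\,\mu_s(W^y<\beta_y)\le2 .
\end{equation}
By the last bound in \eqref{ends}, $\theta_y\ge-D$. Then \eqref{kkt} gives $\E_{\mu_{s,\theta}}Q_y^+\ge\delta/2$. As $Q_y^+\le\beta_y\le2m$, (b) follows.

Finally, suppose that $s=s_*$ and $\theta_y<u_y(1)$. Then $Q_y\ge1$ whenever $H=m$. By (a) and \eqref{ends}, this event has $\mu_{s,\theta}$-probability at least $(1-2n\delta)(1-\delta)>2\delta$, a contradiction.
\end{proof}

These properties are stable. Changing each cap by at most $\zeta$ changes each utility by at most $\zeta$ and the potential by at most $\delta$. Hence, on the original or the extended network,
\begin{equation}\label{stable}
\begin{gathered}
\text{such a change moves the Gibbs law by at most $2\delta$,}\\
\text{and changes the availability by a factor of at most $e^{4\delta}\le2$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:track}
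With probability at least $1-\delta$, we have $\|\theta^{(i)}-\theta^{s_i}\|\le\zeta$ for all $i=0,\dots,I$.
\end{lemma}

\begin{proof}
The bound holds for $i=0$ by Lemma \ref{lem:ideal}(c). Suppose that it holds for some $i<I$, and condition on the earlier rounds. Write $\theta=\theta^{(i)}$ and $s=s_i$.

By Lemma \ref{lem:ideal}(b) and \eqref{stable}, the availability in round $i$ is at least $\delta/(8m)$, and the utilities lie in an interval of length $3D$. By the choice of $T_0$, each observed state has a law within $\eps_1/(4m)$ of $\mu_{s,\theta}$, conditionally on the history up to the previous observation. Since $0\le Q_y\le2m$, each recorded value has conditional bias at most $\eps_1/2$. The Azuma--Hoeffding inequality shows that $|\bar Q_y-\E_{\mu_{s,\theta}}Q_y|\le\eps_1$ for all $y$, except with probability at most
\[
2n\exp\big(-K\eps_1^2/(8m^2)\big)\le\delta/I .
\]
Assume that these estimates hold.

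For every $W$, the vector $-Q(\theta,W)$ is a subgradient of $\theta\mapsto B_\theta(W)$. By Jensen's inequality, $\nabla=\delta\1+\sigma\theta-\E_{\mu_{s,\theta}}Q$ is a subgradient of $\Phi_s$ at $\theta$. Strong convexity gives $\langle\nabla,\theta-\theta^s\rangle\ge\sigma\|\theta-\theta^s\|^2$. The update \eqref{update} reads $\theta^{(i+1)}=\theta-a\hat\nabla$, where $\|\hat\nabla-\nabla\|\le\sigma\zeta/4$ and $\|\hat\nabla\|^2\le9nm^2$. Therefore
\[
\|\theta^{(i+1)}-\theta^s\|^2\le(1-2a\sigma)\zeta^2+\tfrac12a\sigma\zeta^2+9nm^2a^2=(1-a\sigma)\zeta^2,
\]
and so $\|\theta^{(i+1)}-\theta^s\|\le\zeta-a\sigma\zeta/2$.

It remains to bound the motion of the ideal caps. Let $s'=s_{i+1}$. The ratio $\mu_s/\mu_{s'}$ lies between $e^{-m|s-s'|}$ and $e^{m|s-s'|}$, so $|\Phi_s-\Phi_{s'}|\le m|s-s'|$ everywhere. Adding the strong convexity inequalities at the two minimizers gives
\[
\sigma\|\theta^s-\theta^{s'}\|^2\le2m|s-s'|=4ms_*/I\le\sigma(a\sigma\zeta/2)^2 .
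\]
The bound thus holds for $i+1$. A union bound over the rounds finishes the proof.
\end{proof}

We can now prove the main results. In their statements we restore $\gamma$, so $R$ becomes $\gamma R$ in all the parameters above.

\begin{theorem}\label{thm:one}
Assume (A1), (A2) and Hall's condition \eqref{hall}, and let $\eps\in(0,1)$. For fixed $\eta$, the duration $(I+1)KT_0$ of the self-tuning algorithm is bounded by a polynomial in $n,m,\gamma R,1/\eps$. From any initial state, its final state has a law within $\eps$ of $\mu$. In particular, it is a complete allocation with probability at least $1-\eps$.
\end{theorem}

\begin{proof}
The bound on the duration follows from the choice of the parameters. The event of Lemma \ref{lem:track} is determined before the last round, and fails with probability at most $\delta$. On this event, as in the proof of that lemma, the conditional law of the final state is within $\delta$ of $\mu_{-s_*,\theta^{(I)}}$. In the list
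\[
\mu_{-s_*,\theta^{(I)}},\qquad\mu_{-s_*,\theta^{-s_*}},\qquad\mu_{-s_*},\qquad\mu,
\]
the consecutive distances are at most $2\delta$, $2n\delta$ and $\delta$, by \eqref{stable}, Lemma \ref{lem:ideal}(a) and \eqref{ends}. The total error is at most $(2n+5)\delta\le\eps$.
\end{proof}

\begin{theorem}\label{thm:two}
Assume (A1), (A2) and the strict form of \eqref{hall}, and let $\eps\in(0,1)$. Put
\[
T_1=C\,n^7m^{15}\eps^{-1}\big(m\Lambda+\log(1/\eps)\big),\qquad\Lambda=n+m(\gamma R+1+\log(n+1)).
\]
With probability at least $1-\eps$, the final caps of the self-tuning algorithm have the following property. Run the basic algorithm on the original network with these caps, from any partial allocation and any on/off state. Then the allocation is completed in expected time at most $T_1$, and the law of $W(t)$ is within $\eps$ of $\mu$ for all $t\ge T_1$.
\end{theorem}

\begin{proof}
Rescale again to $\gamma=1$, and let $s=-s_*$ and $\theta=\theta^s$. By strictness, each $y$ has room in some allocation, so $\mu_s(W^y<\beta_y)\ge e^{-\Lambda}$. Then \eqref{lower} improves the bound on the caps to $\theta_y\ge-\Lambda-1$. Counting labeled placements with the capped utilities gives
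\[
\mu_{s,\theta}(H>0)\le e^{\Lambda+m(\Lambda+1)-s_*}\le\delta/(8m).
\]
The Gibbs law of the original network with caps $\theta$ is $\mu_{s,\theta}(\cdot\,|H=0)$. By Lemma \ref{lem:ideal}(b), it gives each event $\{Q_y^+\ge1\}$ probability at least $\delta/(8m)$. By Lemma \ref{lem:ideal}(a) and \eqref{ends}, it is within $(2n+2)\delta$ of $\mu$.

On the event of Lemma \ref{lem:track}, apply \eqref{stable}. The original network with caps $\theta^{(I)}$ then has availability at least $\delta/(16m)$, and its Gibbs law is within $(2n+4)\delta$ of $\mu$. Its utilities lie in an interval of length $3\Lambda$. Proposition \ref{prop:time} with $\iota=\delta$ gives both claims.
\end{proof}

The double limit $t\to\infty$, $\gamma\to\infty$ of \cite{FF17} now takes a quantitative form.

\begin{corollary}\label{cor:opt}
Assume (A1), \eqref{hall} and $k_a=0$. Let $\Delta>0$, $\eps\in(0,1/2)$ and $\gamma=(m\log n+\log(1/\eps))/\Delta$. In time polynomial in $n,m,R/\Delta,1/\eps$, the self-tuning algorithm produces, with probability at least $1-2\eps$, an allocation whose potential is within $\Delta$ of the maximum over all allocations. If all $u_y(k)$ are integer multiples of a number larger than $\Delta$, this allocation maximizes $\Psi$, and so is a Nash equilibrium of the original game.
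\end{corollary}

\begin{proof}
There are at most $n^m$ labeled allocations, so $\mu(\Psi<\max\Psi-\Delta)\le n^me^{-\gamma\Delta}=\eps$. Apply Theorem \ref{thm:one}.
\end{proof}

\medskip\noindent
\textbf{Remark.} Withdrawals are needed for the generality of Theorem \ref{thm:one}. If total capacity equals total demand, every allocation is absorbing for the basic algorithm, whatever the caps. Under the strict condition, the tuning run can be carried out with tokens in place of data. By Theorem \ref{thm:two}, the data can then be stored without ever being withdrawn.

\medskip\noindent
\textbf{Remark.} Assumption (A2) has the right order in Theorem \ref{thm:two}. Take one user with $m$ atoms and two resources of capacity $m+1$ with $u_y\equiv0$. The basic algorithm is then the Curie--Weiss Glauber dynamics at inverse temperature $\gamma k_am/2$. If $\gamma k_am$ is a constant larger than $2$, the difference of the two loads concentrates under $\mu$ near two opposite values of order $m$, and nearly balanced loads are exponentially unlikely (see \cite{LLP}). Caps only add an external field. If the capped law is within $1/4$ of $\mu$, both modes keep a positive share of the mass. By symmetry the field is then $O(1/m)$, so it changes all probabilities by bounded factors. The passage between the modes still takes exponential time.

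\section{Conclusions}\label{sec:conclusions}

Under weak aggregation and bounded rates, one locally tuned cap per resource turns the asymptotic guarantees of \cite{FF17} into polynomial time guarantees. The tuning run works on every network that admits an allocation, and it changes the Gibbs law by an arbitrarily small prescribed amount. Under the strict Hall condition, the learned caps make the original algorithm itself converge in polynomial time.

Several questions remain: (i) whether the exponents can be brought down to practical values; (ii) whether the caps can be tuned without a common clock and, under the strict condition, without withdrawals; (iii) where the threshold for $\gamma k_a\max_x\alpha_x$ lies between $1/4$ and $2$.

\end{document}
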